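\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Benign Landscapes for Regularized Finite-Memory Policies in\\ Static Distributionally Robust MDPs with Finitely Many Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
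We study gradient methods for static distributionally robust Markov decision processes, finite-horizon or discounted, whose ambiguity set consists of $K$ transition kernels. Two kernels are known to create sub-optimal strict local minimizers among Markovian policies. We consider finite-memory policies whose memory updates are trained together with their actions. Memory alone does not remove bad local minimizers, even when it is exponentially larger than the state space. We then give an explicit regularization that changes the robust objective by at most $\epsilon$. For fixed $K$ and a sufficiently large polynomial number of memory values, every local minimizer of the regularized objective is $\epsilon$-optimal among all history-dependent policies, and so is every approximate second-order stationary point. Hence perturbed gradient descent on softmax policies, with a small log-barrier, finds an $\epsilon$-optimal policy with high probability in polynomially many iterations. It needs only a simulator of each kernel that can be reset to any state. Neither rectangularity nor a unique worst-case kernel is assumed. The polynomials have degree $O(K^2)$.
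\end{abstract}

\section{Introduction}\label{sec_intro}

Let $(\cS,\cA,\cP,c)$ be a distributionally robust Markov decision process (DRMDP) with finite state and action spaces, initial state $s_1$, cost $c:\cS\times\cA\to\RR_+$, and ambiguity set $\cP=\{P_{(1)},\dots,P_{(K)}\}$, where $K\ge2$. The rows $P_{(k)}(\cdot|s,a)$ may sum to less than one, and the process stops with the remaining probability. We assume throughout that, for every kernel, policy and starting state,
\begin{align}\label{assumption}
\text{the expected number of stages is at most } T, \text{ and the expected total cost is at most } 1.
\end{align}
A problem with horizon $T$ and costs in $[0,1]$ takes this form once the stage is included in the state and the costs are divided by $T$. A problem with discount factor $1-1/T$ takes this form once the kernels are multiplied by that factor and the costs are divided by $T$.

Write $V^\pi_k$ for the expected total cost of a policy $\pi$ from $s_1$ under $P_{(k)}$. In the static formulation nature commits to one kernel for the whole run, so the problem is
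\begin{align}\label{def_static}
V^*=\inf_\pi V^\pi_r,\qquad V^\pi_r=\max_{1\le k\le K}V^\pi_k .
\end{align}
The infimum is over all randomized history-dependent policies. We call $\pi$ \emph{$\epsilon$-optimal} if $V^\pi_r\le V^*+\epsilon$.

For a single kernel, policy gradient methods with an exploratory starting distribution converge globally, because the objective is gradient dominated \cite{agarwal}. An analogous inequality was proposed for robust MDPs in \cite{wang}. Li \cite{li} showed that it fails without rectangularity: with two kernels, the robust value of Markovian policies can have a sub-optimal strict local minimizer, and its exact minimization is NP-hard. He also showed that assuming a unique worst-case kernel for every policy turns a finite ambiguity set into a single kernel. Kitamura et al.\ \cite{kitamura} give further counterexamples, hardness of approximation for finite ambiguity sets, and sufficient conditions for dominance. This leaves open whether a local method can have a global guarantee for \eqref{def_static} on arbitrary instances, even when $K=2$.

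A natural response is to enlarge the policy class. Let $\cM$ be a set of $m$ memory values. A \emph{node} is a pair $v=(s,j)\in\cS\times\cM$. An \emph{arrival} at $s'$ is a triple $e=(v,a,s')$, and there is one additional arrival $e_0$ at $s_1$ that begins the run. A \emph{controller} consists of
\begin{align}\label{def_controller}
\mu_e\in\Delta_{\cM}\ \text{ for each arrival } e,\qquad p_v\in\Delta_{\cA}\ \text{ for each node } v.
\end{align}
On an arrival $e$ at $s$, it draws $j\sim\mu_e$ and then plays $a\sim p_{(s,j)}$. For a finite horizon, $m=1$ gives the randomized Markovian policies of \cite{li}. For a discounted problem the controller is time-invariant.

Gradient training of such controllers goes back to \cite{meuleau} and has been applied to finite families of models \cite{galesloot}, but it is prone to local optima \cite{poupart}. The global guarantee of \cite{cayci} fixes the memory update in advance and retains an inference error. The closest result we know for a \emph{trained} memory is that of Umenberger et al.\ \cite{umenberger}, who use a regularizer to obtain global convergence in linear-Gaussian filtering, a problem without control.

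We prove three results about training both parts of \eqref{def_controller}. Theorem \ref{thm_bad} shows that memory alone is not enough: for every $m\ge2$, a two-kernel instance with $O(\log m)$ states has a local minimizer that is sub-optimal by an absolute constant. Theorem \ref{thm_main}, our main result, shows that a perturbation of size $\epsilon$ changes this. The perturbation smooths the maximum and adds three familiar terms: exploring starts, a loss for forecasting the kernel, and a quadratic penalty on the memory update. For a suitable
\[
m\le (KT|\cS||\cA|/\epsilon)^{O(K^2)},
\]
every local minimizer of the perturbed objective is $\epsilon$-optimal for \eqref{def_static}, on every instance satisfying \eqref{assumption}. The same holds for approximate second-order stationary points. Theorem \ref{thm_pg} deduces that, for fixed $K$, a perturbed policy gradient method is globally convergent in polynomially many iterations, using exact gradients or simulators with resets. To our knowledge this is the first such guarantee for arbitrary non-rectangular sets of $K$ kernels.

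These results concern the optimization landscape. When the kernels are known and $K$ is fixed, one can approximate $V^*$ by other means, since \eqref{def_static} is a worst case over Bayesian problems (cf.\ \cite{bordais}) and these can be solved on a grid of beliefs \cite{lovejoy}. The method studied here neither estimates the kernels nor applies Bayes' rule. There is no conflict with the NP-hardness in \cite{li}, which concerns exact optimization over Markovian policies.

\paragraph{Notations.}
We write $\Delta_X$ for the set of distributions on $X$, and $\Delta_K$ when $X=\{1,\dots,K\}$. The all-ones vector is $\one$ and the $k$-th unit vector is $\one_k$. The Euclidean norm is $\norm{\cdot}$, and $|b|$ is the $\ell_1$ norm of a vector $b$. We write $D(s,a,s')$ for the diagonal $K\times K$ matrix with entries $P_{(k)}(s'|s,a)$, and $\cE(s)$ for the set of arrivals at $s$.

\section{Optimization Landscape}\label{sec_landscape}

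Our first result extends the local minimizer of \cite{li} to exponentially large memory.

\begin{theorem}[Local minimizers without regularization]\label{thm_bad}
For every $m\ge2$ there is an acyclic two-kernel instance with three actions and $O(\log m)$ states, and a controller $\bar x$ with $m$ memory values, such that $\bar x$ is a local minimizer of $V_r$ and $V_r^{\bar x}\ge V^*+1/256$. Moreover, every continuous path from $\bar x$ to a strictly better controller passes through a strictly worse one.
\end{theorem}

\begin{proof}
A pair of probabilities will refer to the two kernels, and any probability left unassigned stops the process. To \emph{incur the loss} $\ell\in[0,1]^2$ means to move with probabilities $\ell$ to a final state of cost $1$. All other costs are zero, and superfluous actions are duplicates.

Let $N=\lceil\log_2 m\rceil$ and $t_i=1-4^{-i-1}$. For $w\in\{0,1\}^N$ put $\psi(w)=\prod_{i=1}^N t_i^{w_i}$, and let $\bar w$ be the complementary word. Then $\psi\in[11/12,1]$, and $\Psi=\psi(w)\psi(\bar w)$ does not depend on $w$. Also $\psi$ is injective, because $\prod_{l>i}t_l>t_i$.

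From $s_1$ the process moves with probabilities $(\frac12,\frac12)$ to a hedging state, where the controller chooses between the losses $(1,0)$ and $(0,1)$. With probabilities $(\frac1{16},0)$ and $(\frac3{16},\frac1{16})$ it moves to states $o_1$ and $o_2$. With probabilities $(\frac14,\frac14)$ it starts displaying a word, one bit per stage. The $i$-th bit is $0$ with probabilities $(t_i,1)/2$ and $1$ with probabilities $(1,t_i)/2$. The process is stopped unless the word is among the $m-1$ lexicographically first ones, which takes $O(1)$ states per stage to check. Call $o_1$, $o_2$ and these $m-1$ words the \emph{signals}, and let $\nu(o)\in\RR^2_+$ be the probabilities of signal $o$. For a word, $\nu(w)$ is a positive multiple of $(\psi(\bar w),\psi(w))$.

After any signal the process enters one common state $s_\circ$, where there are three actions. The actions $d_0$ and $d_1$ incur the losses $\ell(d_0)=(2,7)/16$ and $\ell(d_1)=(0,16)/16$. The third action continues with probability $1/4$ to $N$ binary choices. At the $i$-th of these, choice $1$ continues with probabilities $(t_i,1)$ and choice $0$ with probabilities $(1,t_i)$. The final state follows. Hence choosing the word $w'$ incurs the loss $\ell(w')=4(\psi(w'),\psi(\bar w'))/16$. Call $d_0$, $d_1$ and the $2^N$ words the \emph{decisions}.

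A controller induces a law $E(j|o)$ of the memory at $s_\circ$ given the signal, and a law $C(d|j)$ of the decision given that memory. Both are continuous in the controller and independent of the kernel. We have
\begin{align}\label{bilinear}
V_r\ \ge\ \frac{V_1+V_2}{2}=\frac14+\frac12\sum_{o,j,d}E(j|o)\,C(d|j)\,\ip{\nu(o)}{\ell(d)} .
\end{align}
The signals contribute at most $1/2$ to each $V_k$, so a suitable randomization at the hedging state gives equality in \eqref{bilinear}.

Let $\bar x$ store each displayed word in its own memory value and then choose the same word. Let it store both $o_1$ and $o_2$ in the remaining value and then choose $d_0$, and let it hedge so that \eqref{bilinear} is an equality. Denote its pair $(E,C)$ by $(\bar E,\bar C)$. The values of $16\ip{\nu}{\ell(d)}$, for $\nu$ scaled as shown, are
\[
\begin{array}{l|ccc}
\nu & d_0 & d_1 & w'\\ \hline
o_1:\ (1,0) & 2 & 0 & \ge 11/3\\
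o_2:\ (3,1) & 13 & 16 & \ge 44/3\\
o_1+o_2:\ (4,1) & 15 & 16 & \ge 55/3\\
w:\ (\psi(\bar w),\psi(w)) & \ge 33/4 & \ge 44/3 & 4\Psi\big(\frac{\psi(w')}{\psi(w)}+\frac{\psi(w)}{\psi(w')}\big).
\end{array}
\]
The last entry is uniquely minimized at $w'=w$, where it is at most $8$. Thus, given $\bar C$, each signal strictly prefers its assigned memory value, and given $\bar E$, each memory value strictly prefers its assigned decision. The right side of \eqref{bilinear} therefore has a positive derivative in every nonzero feasible direction at $(\bar E,\bar C)$, so this pair is a strict local minimizer of it.

By continuity, $\bar x$ is a local minimizer of $V_r$. A path to a better controller must move $(E,C)$ away from $(\bar E,\bar C)$, and so must first raise $V_r$. Finally, a policy that uses $d_1$ after $o_1$, and readjusts the hedge, saves $\frac12\cdot\frac1{16}\cdot\frac2{16}=\frac1{256}$.
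\end{proof}

In this example almost all memory values are spent on negligible distinctions, and no small step can release one of them. We now define an objective for which this cannot happen. Given $\epsilon\in(0,1]$, set
\[
\delta=\frac{\epsilon}{16KT}\le\frac1{32},\qquad L=\Big\lceil\frac{3K}{\delta}\Big\rceil,\qquad
\cZ=\{z\in\Delta_K:\ Lz_k\in\{1,2,\dots\}\text{ for all }k\}.
\]
Then $|\cZ|\le L^{K-1}$, and every $b\in\Delta_K$ has some $z\in\cZ$ with $|b-z|\le\delta$. To see this, round $(L-K)b$ to an integer vector with the same sum, add $\one$, and divide by $L$.

Take $\cM=\cZ\times\{1,\dots,n\}$, so that $m=n|\cZ|$. The \emph{label} $z_v\in\cZ$ of a node $v$ is the first component of its memory value. Each node also receives a trainable \emph{forecast} $y_v\in\Delta_K$ of the kernel index, which has no effect on the dynamics. The variable $x=(\mu,p,y)$ ranges over a product of simplices $\cX$, and $V_r(x)$ is the robust value of the controller $(\mu,p)$.

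Under kernel $k$ we add the cost $\delta\norm{y_v-\one_k}^2$ at each node $v$ and the cost $\delta\norm{\mu_e}^2$ at each arrival $e$. The resulting costs-to-go are vectors in $\RR^K$, one coordinate for each kernel. For $v=(s,j)$ and $e\in\cE(s)$ they solve
\begin{align}\label{values}
\begin{aligned}
\beta_e&=\delta\norm{\mu_e}^2\one+\textstyle\sum_{i}\mu_e(i)\,\alpha_{(s,i)},\\
\alpha_v&=\delta\big(\norm{y_v-\one_k}^2\big)_{k=1}^K+\textstyle\sum_a p_v(a)\,q_{v,a},\\
q_{v,a}&=c(s,a)\one+\textstyle\sum_{s'}D(s,a,s')\,\beta_{(v,a,s')}.
\end{aligned}
\end{align}
The regularized objective is
\begin{align}\label{def_F}
F(x)=\Phi(\beta_{e_0})+r\sum_v\Big\langle z_v,\ \alpha_v+\sum_a q_{v,a}\Big\rangle,
\end{align}
where
\[
\Phi(\beta)=\delta\log\sum_{k=1}^K\exp(\beta_k/\delta),\qquad r=\frac{\delta}{m|\cS|(|\cA|+1)}.
\]
The second term of \eqref{def_F} is $\delta$ times the expected cost of an exploring start. Such a run begins at a uniformly random node $v$ or pair $(v,a)$, with a kernel drawn from $z_v$. This is the only place where the labels enter. In particular, the controller is free to use any memory value for any purpose.

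\begin{definition}\label{def_critical}
A point $x\in\cX$ is \emph{$\gamma$-critical} if
\begin{align}
\ip{\nabla F(x)}{x-x'}&\le\gamma &&\text{for all } x'\in\cX,\label{first}\\
h^\top\nabla^2F(x)h&\ge-\gamma &&\text{for all } h \text{ with } x+h\in\cX \text{ and } x-h\in\cX.\label{second}
\end{align}
\end{definition}

Every local minimizer of $F$ on $\cX$ is $0$-critical. The following constants do not depend on $n$:
\begin{align}\label{constants}
\sigma=\frac{\delta}{4T|\cS|(|\cA|+1)|\cZ|},\qquad
\zeta=\frac{\delta^4\sigma^2}{120KT},\qquad
n_0=2\Big\lceil\frac2\zeta\Big\rceil\Big\lceil\frac4{\delta\zeta}\Big\rceil^K .
\end{align}
Note that $\zeta\le\sigma/(2L)$, and that $n_0|\cZ|\le(KT|\cS||\cA|/\epsilon)^{O(K^2)}$.

\begin{theorem}[No bad local minimizers after regularization]\label{thm_main}
Assume \eqref{assumption}, and let $n\ge n_0$ and $\gamma=\delta r\zeta^3$. Then $V_r\le F\le V_r+\epsilon$ on $\cX$, and every $\gamma$-critical point $x$ satisfies
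\[
V_r(x)\le V^*+\epsilon .
\]
In particular, every local minimizer of $F$ is $\epsilon$-optimal among all history-dependent policies.
\end{theorem}

\begin{proof}
The added costs are nonnegative and at most $3\delta$ per stage. By \eqref{assumption}, all vectors in \eqref{values} lie in $[0,2]^K$, and $0\le F-V_r\le3\delta T+\delta\log K+2\delta\le\epsilon$.

Fix a $\gamma$-critical point $x$. We first attach to each node a distribution $b_v$ over the kernels. We then use \eqref{second} to show that, at each state, these distributions are dense in $\Delta_K$. A Bellman inequality will follow from \eqref{first}.

\medskip\noindent\emph{Step 1: derivatives.}
Under each kernel, the run is an absorbing Markov chain that moves from an arrival to a node, then to a pair $(v,a)$, then to an arrival. Stack the vectors in \eqref{values} as $U$, and write that system as $U=R(x)+B(x)U$. Here $B$ collects the $K$ transition matrices and is affine in $x$, while $R$ is quadratic. By \eqref{assumption}, $\norm{(I-B)^{-1}}_\infty\le3T$, so $F$ is smooth in a neighborhood of $\cX$.

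Let $\lambda=\nabla\Phi(\beta_{e_0})\in\Delta_K$. Start the $k$-th chain with weight $\lambda_k$ at $e_0$, and with weight $rz_{v,k}$ at each node $v$ and each pair $(v,a)$. For an arrival, node or pair $w$, let the \emph{flow} $f_w\in\RR^K_+$ list the weighted expected numbers of visits to $w$ in the $K$ chains. Thus $f_{e_0}=\lambda$ and, for $v=(s,j)$,
\begin{align}\label{flows}
f_v=rz_v+\sum_{e\in\cE(s)}\mu_e(j)f_e,\qquad
f_{v,a}=rz_v+p_v(a)f_v,\qquad
f_{(v,a,s')}=D(s,a,s')f_{v,a}.
\end{align}
The starting weights sum to $1+\delta$, so $\sum_v|f_v|\le2T$. Define $b_v=f_v/|f_v|$ and $b_{v,a}=f_{v,a}/|f_{v,a}|$. Both denominators are at least $r$, and $b_{v,a}$ lies on the segment between $z_v$ and $b_v$.

Let dots denote derivatives at $x$ along a line. Differentiating $U=R+BU$ gives $\dot U=(I-B)^{-1}(\dot R+\dot BU)$ and $\ddot U=(I-B)^{-1}(\ddot R+2\dot B\dot U)$. Since $\nabla^2\Phi=(\operatorname{diag}(\lambda)-\lambda\lambda^\top)/\delta$, we obtain
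\begin{align}\label{derivatives}
\dot F=\ip{f}{\dot R+\dot BU},\qquad
\ddot F\le\ip{f}{\ddot R+2\dot B\dot U}+\frac1\delta\sum_k\lambda_k\dot\beta_{e_0,k}^2 .
\end{align}
In particular, for $e\in\cE(s)$,
\begin{align}\label{gradients}
\frac{\partial F}{\partial\mu_e(j)}=\ip{f_e}{\alpha_{(s,j)}}+2\delta|f_e|\mu_e(j),\qquad
\frac{\partial F}{\partial p_v(a)}=\ip{f_v}{q_{v,a}},\qquad
\nabla_{y_v}F=2\delta|f_v|(y_v-b_v).
\end{align}

For $b\in\RR^K_+$ put $W(s,b)=\min_j\ip{b}{\alpha_{(s,j)}}$. We apply \eqref{first} to three changes of $x$: replacing $y_v$ by $b_v$, replacing $p_v$ by a unit vector, and replacing each $\mu_e$ in a set $\cE'$ of arrivals by the unit vector that attains $W(s_e,f_e)$. Here $s_e$ is the state at which $e$ arrives. This gives
\begin{align}
\norm{y_v-b_v}&\le\sqrt{\gamma/(2\delta r)}\le\zeta,\label{foc_y}\\
\ip{b_v}{\alpha_v}&\le\ip{b_v}{q_{v,a}}+2\delta+\gamma/r\quad\text{for all }a,\label{foc_p}\\
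\textstyle\sum_{e\in\cE'}\ip{f_e}{\beta_e}&\le\textstyle\sum_{e\in\cE'}\big(W(s_e,f_e)+2\delta|f_e|\big)+\gamma.\label{foc_mu}
\end{align}

\medskip\noindent\emph{Step 2: a memory value that is rarely selected.}
Fix $s\in\cS$ and $z\in\cZ$, and put $M=4T/n=r/\sigma$. Among the $n$ nodes at $s$ with label $z$, at least $n/2$ have $|f_v|\le M$. Cover $[0,2]^K$ by $\lceil4/(\delta\zeta)\rceil^K$ cubes of side $\delta\zeta/2$. Since $n\ge n_0$, one cube contains the vectors $\alpha_v$ of at least $2/\zeta$ of these nodes. Let $J$ be the set of their memory values. Fix $j\in J$, and write $v=(s,j)$ and $y=y_v$.

Call $e\in\cE(s)$ \emph{regular} if $\mu_e(j)\le\zeta$. If $e$ is irregular, choose $i\in J$ with $\mu_e(i)\le1/|J|\le\zeta/2$. By \eqref{gradients},
\[
\frac{\partial F}{\partial\mu_e(j)}-\frac{\partial F}{\partial\mu_e(i)}\ \ge\ |f_e|\Big(-\frac{\delta\zeta}2+2\delta\cdot\frac\zeta2\Big)=\frac{\delta\zeta}2|f_e| .
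\]
Write $f_v=rz+g+\hat g$, where $g$ and $\hat g$ are the sums of $\mu_e(j)f_e$ over the regular and the irregular arrivals. Apply \eqref{first} to the change that moves all the mass $\mu_e(j)$ to the corresponding $i$, at every irregular $e$. We get
\begin{align}\label{irregular}
|\hat g|\le\frac{2\gamma}{\delta\zeta}=2r\zeta^2 .
\end{align}

Let $w$ be $e_0$ or any node-action pair, and let $N_{w,k}$ be the expected number of subsequent entries into $v$ when the $k$-th chain starts at $w$. We claim that
\begin{align}\label{visits}
N_{w,k}\le3\zeta T .
\end{align}
Suppose first that $w$ is a pair. Regular arrivals contribute at most $\zeta T$ entries. The starting weight of $w$ in the $k$-th chain is at least $r/L$, so irregular arrivals contribute at most $|\hat g|L/r\le\zeta$. Hence $N_{w,k}\le2\zeta T$. Now let $w=e_0$. Since $|f_{e_0}|=1$, \eqref{irregular} shows that $e_0$ is not irregular. It therefore leads directly to $v$ with probability at most $\zeta$, and the chain then continues from a pair. This proves \eqref{visits}.

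\medskip\noindent\emph{Step 3: the node $v$ satisfies $|b_v-z|\le\delta$.}
Suppose not. Then \eqref{foc_y} gives
\begin{align}\label{far}
\norm{y-z}\ge\frac{\delta}{\sqrt K}-\zeta\ge\frac{\delta}{2\sqrt K}.
\end{align}
We consider the direction $h$ that sends more flow to $v$ and moves its forecast away from its label. Its components at the regular arrivals $e$ and at $y$ are
\[
h_e=\frac{\mu_e(j)}{1-\mu_e(j)}\,(\one_j-\mu_e),\qquad h_y=\sigma(y-z),
\]
and all other components are zero. Each $h_e$ is $\mu_e(j)$ times the difference of two distributions, and $h_e(j)=\mu_e(j)$.

We first check that $x\pm h/2\in\cX$. Since $\mu_e(j)\le1/2$, we have $|h_e(i)|\le\mu_e(i)$ for all $i$. Moreover $b_{v,k}\ge rz_k/M=\sigma z_k\ge2\zeta$. By \eqref{foc_y} this gives $y_k\ge\sigma z_k/2$, and so $|h_{y,k}|\le2y_k$.

Next we bound $\dot U$ along $h$. The vector $\dot R+\dot BU$ vanishes except at regular arrivals $e$, where its coordinates are at most $(2+2\delta)\mu_e(j)$ in absolute value, and at $v$, where
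\[
\dot R_{v,k}=2\delta\ip{y-\one_k}{h_y},\qquad|\dot R_{v,k}|\le4\delta .
\]
Now $\dot U$ is the expected sum of these terms along the chain, and an arrival $e\in\cE(s)$ leads to $v$ with probability $\mu_e(j)$. Hence, for $w$ as in \eqref{visits},
\begin{align}\label{Udot}
|\dot U_{w,k}|\le3N_{w,k}\le9\zeta T .
\end{align}

Substituting $\dot\alpha_{(s,i)}=\dot R_{(s,i)}+\sum_ap_{(s,i)}(a)\dot q_{(s,i),a}$ into \eqref{derivatives} yields
\begin{align}\label{hessian}
\begin{aligned}
\ddot F\le{}&2\delta|f_v|\norm{h_y}^2+4\delta\ip{|g|y-g}{h_y}\\
&+2\delta\sum_e|f_e|\norm{h_e}^2
+2\sum_{e,i,a}h_e(i)\,p_{(s,i)}(a)\ip{f_e}{\dot q_{(s,i),a}}
+\frac1\delta\sum_k\lambda_k\dot\beta_{e_0,k}^2 .
\end{aligned}
\end{align}
For the second line we use \eqref{Udot} together with
\[
\norm{h_e}^2\le2\zeta\mu_e(j),\qquad|h_e|\le2\mu_e(j),\qquad\sum_{e\in\cE(s)}\mu_e(j)|f_e|\le M,\qquad\sum_k\lambda_kN_{e_0,k}\le|f_v|\le M.
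\]
Its three terms are then at most $4\delta\zeta M$, $36\zeta TM$ and $27\zeta TM/\delta$.

For the first line, the decomposition of $f_v$ gives
\[
|g|y-g=r(z-y)+|f_v|(y-b_v)-(|\hat g|y-\hat g).
\]
By \eqref{foc_y} and \eqref{irregular}, the last two terms have total norm at most $2\zeta M$. Since $r=\sigma M$ and $\norm{h_y}\le\sqrt2$, the first line of \eqref{hessian} is at most
\[
2\delta M\sigma^2\norm{y-z}^2-4\delta M\sigma^2\norm{y-z}^2+\zeta M .
\]
Adding these bounds and using \eqref{far} and \eqref{constants}, we conclude that
\[
h^\top\nabla^2F(x)h\ \le\ M\Big(-\frac{\delta^3\sigma^2}{2K}+\frac{30\zeta T}{\delta}\Big)=-\frac{\delta^3\sigma^2M}{4K}<-4\gamma .
\]
This contradicts \eqref{second} for $h/2$. Thus every state has, for every $z\in\cZ$, a node $v$ with label $z$ and $|b_v-z|\le\delta$.

\medskip\noindent\emph{Step 4: a Bellman inequality.}
Fix $s$ and $a$, and let $Q(b)=c(s,a)|b|+\sum_{s'}W(s',D(s,a,s')b)$. This is a minimum of linear functions with coefficients in $[0,2]^K$, because each coefficient is the regularized cost of some policy. Any such function is $1$-Lipschitz on $\Delta_K$ for the $\ell_1$ norm.

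Given $b\in\Delta_K$, choose $z\in\cZ$ with $|b-z|\le\delta$, and let $v$ be the node at $s$ provided by Step 3. Then $|b-b_v|\le2\delta$, $|b_v-b_{v,a}|\le\delta$ and $|b_{v,a}-b|\le2\delta$. Hence
\begin{align*}
W(s,b)&\le\ip{b_v}{\alpha_v}+2\delta
\overset{(a)}{\le}\ip{b_{v,a}}{q_{v,a}}+5\delta+\gamma/r\\
&\overset{(b)}{\le}Q(b_{v,a})+7\delta+2\gamma/r
\le Q(b)+10\delta .
\end{align*}
Here $(a)$ uses \eqref{foc_p}, and $(b)$ uses \eqref{foc_mu} for the arrivals $(v,a,s')$, $s'\in\cS$, divided by $|f_{v,a}|\ge r$. By homogeneity,
\begin{align}\label{bellman}
W(s,b)\le\big(c(s,a)+10\delta\big)|b|+\sum_{s'}W\big(s',D(s,a,s')b\big)\qquad\text{for all }s,\ a\text{ and }b\in\RR^K_+ .
\end{align}

Let $\pi$ be any history-dependent policy. To a history $H$ assign the vector $b^H$ whose $k$-th coordinate is $\lambda_k$ times the probability of $H$ under $(\pi,P_{(k)})$. Apply \eqref{bellman} to $b^H$ at the last state of $H$, average over $a\sim\pi(\cdot|H)$, and sum over the histories of length at most $t$. The terms involving $W$ telescope, and the remainder tends to zero as $t\to\infty$ by \eqref{assumption}. Therefore
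\[
W(s_1,\lambda)\le\sum_k\lambda_kV^\pi_k+10\delta T\le V^\pi_r+10\delta T .
\]
Finally, $\Phi(\beta_{e_0})=\ip{\lambda}{\beta_{e_0}}-\delta\sum_k\lambda_k\log\lambda_k$. Using \eqref{foc_mu} for $\cE'=\{e_0\}$, we obtain
\[
V_r(x)\le\Phi(\beta_{e_0})\le W(s_1,\lambda)+2\delta+\gamma+\delta\log K\le V^\pi_r+16KT\delta=V^\pi_r+\epsilon .
\]
Taking the infimum over $\pi$ completes the proof.
\end{proof}

\begin{remark}\label{remark_credit}
The ingredients of \eqref{def_F} have precedents. Exploring starts are standard in the analysis of policy gradient \cite{kakade,agarwal}, and auxiliary losses for predicting the task are used in meta-reinforcement learning \cite{humplik}. The instability in Step 3 is related to the splitting of coincident centers in deterministic annealing \cite{rose}. Step 4 follows the usual error analysis of point-based value iteration \cite{lovejoy,pineau}. The form of the conclusion parallels that for Burer--Monteiro factorizations of large rank \cite{boumal}. The new part is Steps 2 and 3. They show that second-order stationarity of one objective forces the trained memory to contain a dense set of beliefs, although all nodes are coupled through the flows.
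\end{remark}

\begin{remark}\label{remark_K}
Super-polynomial dependence on $K$ is unavoidable for any algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by a reduction of the kind used in \cite{letallec,steimle}. Take one kernel for each clause of a formula, and let the policy assign the variables in order. The process stops once the clause is satisfied, and costs $1$ if it never is. Then $V^*=0$ for a satisfiable formula, and $V^*\ge1/K$ otherwise.
\end{remark}

\paragraph{Policy Gradient.}
Let $d$ be the number of coordinates of $x$. For $\theta\in\RR^d$, let $x(\theta)$ be obtained by applying the softmax map on each simplex. As in \cite{agarwal}, we add a small log-barrier:
\[
\hat F(\theta)=F(x(\theta))-\tau\sum_{i=1}^d\log x_i(\theta),\qquad\tau=\frac{\gamma}{3d}.
\]
Perturbed gradient descent is the iteration
\begin{align}\label{pgd}
\theta^{t+1}=\theta^t-\eta\big(\nabla\hat F(\theta^t)+\varsigma\xi^t\big),
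\end{align}
where the $\xi^t$ are independent standard Gaussian vectors.

We use the following result of Jin et al.\ \cite{jin}. Suppose $\hat F\ge0$ has a $\Lambda$-Lipschitz gradient and a $\Lambda$-Lipschitz Hessian, with $\Lambda\ge1$, and let $\epsilon',\phi\in(0,1)$. Then there are $\eta$, $\varsigma$ and $I$ such that, with probability at least $1-\phi$, one of the first $I$ iterates of \eqref{pgd} satisfies $\norm{\nabla\hat F}\le\epsilon'$ and $\lambda_{\min}(\nabla^2\hat F)\ge-\sqrt{\Lambda\epsilon'}$. The numbers $1/\eta$, $1/\varsigma$ and $I$ are polynomially bounded in $d$, $\Lambda$, $1/\epsilon'$, $1/\phi$ and $\hat F(\theta^0)$.

\begin{theorem}[Global convergence]\label{thm_pg}
Fix $K$, assume \eqref{assumption}, and take $n=n_0$. For every $\theta^0\in\RR^d$ and $\phi\in(0,1)$ there are $\eta$, $\varsigma$ and a number $I$, polynomial in $|\cS|$, $|\cA|$, $T$, $1/\epsilon$, $1/\phi$ and $\norm{\theta^0}_\infty$, such that with probability at least $1-\phi$,
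\[
\min_{t\le I}V_r(x(\theta^t))\le V^*+\epsilon .
\]
The same holds when the gradients are estimated from polynomially many simulated runs, provided each kernel can be simulated from any chosen state.
\end{theorem}

\begin{proof}
We first show that $x=x(\theta)$ is $\gamma$-critical whenever
\begin{align}\label{sosp}
\norm{\nabla\hat F(\theta)}\le\tau,\qquad\lambda_{\min}(\nabla^2\hat F(\theta))\ge-\tau .
\end{align}
For a coordinate $i$ of a simplex with index set $C$,
\[
\frac{\partial\hat F}{\partial\theta_i}=x_i\Big(\partial_iF-\sum_{l\in C}x_l\,\partial_lF+\tau|C|\Big)-\tau .
\]
The left side is at least $-\tau$ and $x_i>0$. Hence $\sum_{l\in C}x_l\partial_lF-\partial_iF\le\tau|C|$. Summing over the simplices gives \eqref{first} with the bound $\tau d\le\gamma$.

Next, if $x\pm h\in\cX$, then $h_i=x_iu_i$ with $|u_i|\le1$. For small $t$, softmax maps the curve $\theta_i+\log(1+tu_i)$ to $x+th$. Differentiating $\hat F$ twice along this curve gives
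\[
h^\top\nabla^2F(x)h+\tau\norm{u}^2=u^\top\nabla^2\hat F(\theta)u-\sum_iu_i^2\,\frac{\partial\hat F}{\partial\theta_i}\ \ge\ -2\tau\norm{u}^2 .
\]
Thus $h^\top\nabla^2F(x)h\ge-3\tau d=-\gamma$, which is \eqref{second}.

Since $\norm{(I-B)^{-1}}_\infty\le3T$, with $B$ affine and $R$ quadratic, the derivatives of $F$ up to order three are bounded on $\cX$ by a polynomial in $d$, $T$ and $1/\delta$. Softmax and its logarithm have uniformly bounded partial derivatives of orders one to three. So $\hat F$ admits a polynomially bounded $\Lambda$. Also $0\le\hat F(\theta^0)\le2+\log d+2\norm{\theta^0}_\infty$, and both $d$ and $1/\tau$ are polynomial for fixed $K$. The result of \cite{jin} with $\epsilon'=\tau^2/\Lambda$ yields an iterate that satisfies \eqref{sosp}, and Theorem \ref{thm_main} applies to it.

For the last assertion, note that \eqref{assumption} bounds the second moment of the length of a run by $2T^2$, and that $\Phi$ is $1$-Lipschitz. Sample averages therefore estimate $F$, and finite differences estimate $\nabla\hat F$, to any expected error $\epsilon''$, with a number of runs polynomial in $1/\epsilon''$ and the other parameters. Shifting the mean of $\varsigma\xi^t$ by a vector $\chi$ changes its law by at most $\norm{\chi}/\varsigma$ in total variation. Hence the iterations with exact and with estimated gradients can be coupled so that they coincide for $I$ steps, except with probability at most $I\epsilon''/\varsigma$. Apply the first assertion with $\phi/2$, and take $\epsilon''=\phi\varsigma/(2I)$.
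\end{proof}

The best iterate can be identified by solving $K$ linear systems per iterate, or by simulation at the price of a further $\epsilon$ in accuracy.

\section{Concluding Remarks}

The proofs of Theorems \ref{thm_main} and \ref{thm_pg} do not use that the hidden index $k$ stays constant. Let it evolve, and let $D(s,a,s')_{kk'}$ be the probability of moving from $(s,k)$ to $(s',k')$ under $a$. The $K$ chains then form a single chain, $D$ is replaced by $D^\top$ in \eqref{flows} and in Step 4, and the coordinates of $f_w$ and $b^H$ refer to the current hidden value. Both theorems therefore hold for partially observed MDPs with $K$ hidden values that satisfy \eqref{assumption}, with the worst case taken over the initial hidden value. The simulator must be able to set and report that value during training.

The exponent $O(K^2)$ is far too large to suggest a practical memory size, and we have not tried to optimize it. We also do not know whether the exploring starts can be confined to the initial state, or whether all three regularizing terms are needed. Our argument covers only finite ambiguity sets. For polytopic sets the exact problem is undecidable \cite{suilen}, and it is open whether such sets of small dimension admit an analogue of Theorem \ref{thm_main} with polynomial memory.

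\end{document}
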